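# On the Approximability of Min *k*-Partition near the Turán Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Min $k$-Partition asks for a $k$-coloring of a graph with the fewest monochromatic edges. For fixed $k\ge 3$, Kann, Khanna, Lagergren, and Panconesi showed that it is NP-hard to approximate within $n^{2-\epsilon}$ at every edge density below the Turán density, and approximable within a constant at every density above it. We determine what happens at the transition. Consider unweighted $n$-vertex graphs with at most $d$ edges fewer than the $k$-partite Turán graph, where $3\le k=o(n/\log n)$ and $d=O(n^2/k)$. Put $b=kd/n$, and measure ratios against $\max\{1,opt\}$.

If $b=O(\log n)$, the problem is approximable within an absolute constant. It then has a randomized approximation scheme when $k=O(\log n)$ and, under randomized Gap-ETH, none when $k=\omega(\log n)$. If $b=\omega(\log n)$, a randomized polynomial time algorithm achieves the ratio $O(\min\{d,\,b^2/\log n\})$, and under the same hypothesis this order is optimal. In particular, for fixed $k\ge3$ the best ratio on all unweighted graphs is $\Theta(n^2/\log n)$ under that hypothesis.

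## 1 Introduction

Suppose that $n$ radio transmitters share $k$ frequencies, and that certain pairs interfere when given the same one. No allocation separates more than $t_k(n)$ pairs, where the *Turán number* $t_k(n)$ counts the edges of the balanced complete $k$-partite graph. How hard is it to allocate frequencies when the number of interfering pairs is close to this capacity? This is the following graph problem.

**Min $k$-Partition with deficit $d$**

*Input:* An unweighted $n$-vertex graph $G=(V,E)$ with $|E|\ge t_k(n)-d$.

*Goal:* Color $V$ with $k$ colors so that as few edges as possible are monochromatic.

The question comes from Kann, Khanna, Lagergren, and Panconesi [KKLP97], who extended a hardness result of Petrank [Pet94] from sparse to dense graphs. For fixed $k\ge3$ and $|E|=\delta n^2$, they showed that approximation within $n^{2-\epsilon}$ is NP-hard if $\delta<(1-1/k)/2$. If $\delta>(1-1/k)/2$, every coloring is a constant factor approximation, but the constant diverges at the threshold. Their results leave the threshold itself untouched. They also gave an $\epsilon n^2$-approximation for $k=3$.

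For fixed $k$, the schemes for dense instances [AKK99, GGR98, MS08] achieve additive error $\epsilon n^2$, the fastest in time $2^{O(1/\epsilon^2)}n^{O(1)}$. This gives an approximation scheme at densities strictly above the threshold. At the threshold the optimum may be zero, and it gives only the ratio $O(n^2/\sqrt{\log n})$. Exact solution is NP-hard even far above the threshold [ASS09]. Fomin, Golovach, Sagunov, and Simonov [FGSS23] used the deficit as a parameter for a different problem, and decide the existence of a $(k+1)$-clique in time $2^{O(d)}n^{O(1)}$.

We show that for Min $k$-Partition the relevant parameter is $b=kd/n$. For $3\le k=o(n/\log n)$ and $d=O(n^2/k)$ we prove the following, with the lower bounds assuming randomized Gap-ETH.

- If $b=O(\log n)$ and $k=O(\log n)$, there is a randomized polynomial time approximation scheme.
- If $b=O(\log n)$ and $k=\omega(\log n)$, the problem is approximable within 192. It has no approximation scheme, even for $d=0$.
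- If $b=\omega(\log n)$, the best ratio achievable in randomized polynomial time is $\Theta(\min\{d,\,b^2/\log n\})$.

Thus for fixed $k$ the tractable window below the Turán number has width of order $n\log n$. On leaving it, the ratio jumps from $1+\epsilon$ to $\omega(\log n)$, and it then grows as $d^2/(n^2\log n)$. Taking $d=t_k(n)$ locates the answer between the bounds $n^{2-\epsilon}$ and $\epsilon n^2$ of [KKLP97] at $n^2/\log n$. We do not classify the cases with $k=\Omega(n/\log n)$, or with growing $k$ and $d=\omega(n^2/k)$.

Several of our tools are borrowed. The starting point is an edge count familiar from stability versions of Turán's theorem [Für15], which lets us apply correlation clustering [CGW05]. Fixing the clear vertices and treating the rest additively follows Giotis and Guruswami [GG06] and Karpinski and Schudy [KS09]; see also [WC13]. Linearization by sampled degrees is due to Arora, Karger, and Karpinski [AKK99]. Shrinking color lists by revealing vertices comes from colorability testing [GGR98, AK02, BS23]. Indeed, for fixed $k$ and $k$-colorable inputs, the argument of Alon and Krivelevich [AK02] can be turned into an algorithm that leaves $O(n^2/\log n)$ monochromatic edges. The main work here is to make the error depend on $b$ instead of $n$, with no loss as $k$ grows. The lower bounds use the vertex duplication of [KKLP97], after spreading a hard instance over many colors.

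Section 2 fixes notation. Sections 3 and 4 give the algorithms inside and outside the window, and Section 5 proves the lower bounds.

## 2 Definitions

A *$k$-coloring* $P$ is any partition of $V$ into classes $P_1,\dots,P_k$, possibly empty. The class of $v$ is $P(v)$, and $\mathrm{cost}(P)$ is the number of monochromatic edges. The minimum cost is $\gamma=\gamma(G,k)$. As in [KKLP97], an algorithm has *ratio* $\rho$ if its output costs at most $\rho\max\{1,\gamma\}$. Randomized algorithms must succeed with probability $2/3$.

Throughout, $2\le k\le n$, $d\ge0$, and $|E|\ge t_k(n)-d$. In asymptotic statements, $k$ and $d$ are integer functions of $n$ computable in time $n^{O(1)}$. We write
$$s=\lfloor n/k\rfloor,\qquad b=kd/n,\qquad \mu=\gamma+d,$$
so that $bs\le d\le 2bs$. In our estimates, implicit constants do not depend on $k$, and $O_\epsilon$ permits dependence on $\epsilon$.

For $Y\subseteq V$, let $e(Y)$ count the edges inside $Y$, and let $\deg(v,Y)$ count the neighbors of $v$ in $Y$. Let $\bar N(v)$ be the set of vertices not adjacent to $v$, including $v$ itself, and put $h(v,Y)=|\bar N(v)\cap Y|$. The *error* of $v$ under $P$ is $\mathrm{err}_P(v)=|\bar N(v)\,\triangle\,P(v)|$.

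We use three elementary facts.

- A partial coloring can be completed greedily at cost at most $n/k<2s$ per vertex.
- In an optimal coloring, each vertex lies in a class where it has the fewest neighbors, and hence fewer than $2s$.
- If $X$ is the uncolored set, a best completion can be found in time $3^{|X|}n^{O(1)}$, by dynamic programming over subsets of $X$, one color at a time.

Randomized Gap-ETH [Din16, MR17] asserts that it takes exponential time to distinguish satisfiable 3CNF formulas of linear size from those in which every assignment violates some fixed fraction of the clauses. The standard linear-size gap reduction to bounded-degree 3-coloring (see [Pet94, BOT02]) gives the form that we use.

**Hypothesis H.** *There are constants $D,\beta,\delta>0$ such that no randomized algorithm running in time $O(2^{\delta N})$ distinguishes $\gamma(F,3)=0$ from $\gamma(F,3)\ge\beta N$ for $N$-vertex graphs $F$ of maximum degree at most $D$.*

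## 3 Approximating Min *k*-Partition inside the Window

**Theorem 1** *A coloring of cost at most $96(\gamma+d)$ can be found in deterministic polynomial time. If $k=o(n/\log n)$ and $b=O(\log n)$, one can find in deterministic polynomial time a coloring of cost at most $192\gamma$, which is optimal whenever $\gamma\le d$.*

We first show that cheap colorings are nearly balanced. Call a class *regular* if its size is in $[s/2,2s]$.

**Lemma 1** *Let $P$ be a $k$-coloring and $\nu=\mathrm{cost}(P)+d$.*

*(a) At most $\nu$ nonadjacent pairs have different colors, and $\sum_v\mathrm{err}_P(v)\le4\nu$.*

*(b) At most $8\nu/s^2$ classes are irregular, and they contain at most $4\nu/s$ vertices in total. Hence any $j$ classes contain at most $2sj+4\nu/s$ vertices.*

*(c) Every $Y\subseteq V$ satisfies $\sum_{v\in Y}|\bar N(v)|\le 2s|Y|+20\mu$.*

**Proof of Lemma 1** Put $I_i=\frac12(|P_i|-s)(|P_i|-s-1)\ge0$. The difference $\sum_i\binom{|P_i|}2-\sum_iI_i$ depends only on $n$ and $k$, and all $I_i$ vanish for a balanced partition. Thus exactly $t_k(n)-\sum_iI_i$ pairs have different colors. If $\mathrm{miss}(P)$ of them are nonadjacent, then
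$$\mathrm{miss}(P)+\sum_iI_i=\mathrm{cost}(P)+t_k(n)-|E|\le\nu .$$
The errors sum to $2(\mathrm{cost}(P)+\mathrm{miss}(P))$, which gives (a). An irregular class satisfies
$$I_i\ge\max\{s^2/8,\ s|P_i|/4,\ |P_i|^2/16\},$$
which gives (b). For (c), take $P$ optimal and sum $|\bar N(v)|\le|P(v)|+\mathrm{err}_P(v)$ over $Y$. Irregular classes contribute at most $16\mu$ to the first term. □

**Lemma 2** *A $k$-coloring $Q$ of cost at most $96\mu$ can be found in polynomial time. After its colors are renamed, any optimal coloring $P$ differs from $Q$ on $O(\mu/s)$ vertices.*

**Proof of Lemma 2** The *disagreements* of a partition are the edges inside parts and the nonadjacent pairs across parts. Charikar, Guruswami, and Wirth [CGW05] give a polynomial time 4-approximation for minimizing disagreements over partitions with any number of parts. Since $P$ has at most $2\mu$ disagreements, we obtain a partition $R$ with at most $8\mu$. So at most $10\mu$ pairs are together in $P$ and separated in $R$.

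For a regular class $P_i$, let $x_i$ count its vertices outside the part of $R$ that meets it most. Each vertex of $P_i$ is separated by $R$ from at least $x_i$ others in $P_i$. Hence $\sum_i sx_i/4\le10\mu$. By Lemma 1(b), at most $k$ parts of $R$ cover all but $44\mu/s$ vertices. Use the $k$ largest parts (or all parts, if there are fewer) as classes, and complete greedily. The cost is at most $8\mu+88\mu$.

By Lemma 1, all but $O(\mu/s)$ vertices $v$ satisfy $|P(v)|\ge s/2$ and
$$|P(v)\triangle Q(v)|\le \mathrm{err}_P(v)+\mathrm{err}_Q(v)<s/4 .$$
For such $v$, the set $P(v)\cap Q(v)$ contains more than half of each of the two classes. These pairs of classes therefore form a matching, which we extend to a renaming. □

From now on, $Q$ is this coloring and $P$ is an optimal coloring renamed in this way.

**Lemma 3** *There is a constant $c_0>0$ such that, if $\mu\le c_0s^2$, then $P$ agrees with $Q$ outside $X=\{v:\mathrm{err}_Q(v)>s/10\}$. Moreover, $|X|=O(\mu/s)$.*

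**Proof of Lemma 3** The size bound follows from Lemma 1(a). For small $c_0$, all classes of $Q$ are regular, and $P$ and $Q$ differ on at most $s/10$ vertices. If $v\in Q_i\setminus X$ and $j\ne i$, then
$$\deg(v,P_i)\le \frac{2s}{10}<\frac s2-\frac{2s}{10}\le\deg(v,P_j).$$
Optimality forces $v\in P_i$. □

**Proof of Theorem 1** Lemma 2 gives the first claim, and also the second when $\gamma>d$. If $\gamma\le d$, then $\mu\le4bs=o(s^2)$. For large $n$, Lemma 3 applies with $|X|=O(\log n)$, so a best completion of $Q|_{V\setminus X}$ is optimal. The algorithm computes this completion whenever $|X|$ obeys that bound, and otherwise returns $Q$. □

**Corollary 1** *For all $k$ and $d$, a coloring of cost $O(\gamma+b^2)$ can be found in polynomial time.*

**Proof of Corollary 1** If $\gamma>d$, use $Q$. Otherwise $\mu/s=O(b)$. If $\mu>c_0s^2$, then $\mu=O(\mu^2/s^2)=O(b^2)$, and $Q$ again suffices. In the remaining case, keep $Q$ outside the set $X$ of Lemma 3, and give each vertex of $X$ the color least frequent among its neighbors outside $X$. This costs at most $\gamma+|X|^2$. The algorithm returns the better of the two colorings. □

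We turn to the approximation scheme.

**Theorem 2** *For every $\epsilon>0$, a randomized algorithm finds a coloring of cost at most $\gamma+\epsilon(\gamma+d)$ in time $2^{O_\epsilon(k)}n^{O(1)}$. Consequently, there is a randomized polynomial time approximation scheme when $k=O(\log n)$ and $b=O(\log n)$.*

The proof uses the following lemma, which we need again in Section 4.

**Lemma 4 (Rounding Lemma)** *Suppose that we are given a partial coloring, a set $Y$ of uncolored vertices, lists $L(v)\subseteq[k]$ for $v\in Y$, and rational numbers $W(v,c)$. Let $\phi$ be any extension to $Y$ that respects the lists. Let $Y_c$ be the set of vertices of $Y$ that it colors $c$, and let $\lambda$ count its monochromatic edges not contained in $Y$. Without knowing $\phi$, we can find in polynomial time an extension to $Y$ of cost at most*
$$\lambda+\frac12\sum_{v\in Y}\Big(W(v,\phi(v))+\max_{c\in L(v)}\big(\deg(v,Y_c)-W(v,c)\big)\Big).$$

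**Proof of Lemma 4** Replace $\phi(v)$ by a probability vector $y_v$ on $L(v)$. The expectations of $\lambda$, $W(v,\phi(v))$, and $\deg(v,Y_c)$ are affine in $y$. Substituting them into the displayed expression gives a convex piecewise linear function, which we minimize by linear programming. The minimum is at most the value at $\phi$.

Each maximum is at least the corresponding average with weights $y_v(c)$. Hence the function bounds the expected cost of coloring the vertices independently according to $y$. Now round by conditional expectations. □

**Proof of Theorem 2** The second claim follows from the first when $\gamma>d$, and from Theorem 1 otherwise. For the first, it suffices to achieve error $O(\epsilon\mu)$ when $1/\epsilon\ge2$ is an integer. Put
$$\eta=\epsilon^8,\qquad \Delta=s/\epsilon^4,\qquad g=\lfloor\eta s\rfloor .$$
If $g=0$, then $n=O_\epsilon(k)$ and we solve the instance exactly. So assume that $g\ge1$, and hence $g\ge\eta s/2$.

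*Fixing most vertices.* Let $A_i=\{v\in Q_i:\mathrm{err}_Q(v)\le\epsilon s\}$. By Lemmas 1 and 2,
$$\sum_i|P_i\setminus A_i|=O(\mu/(\epsilon s)).\tag{1}$$
By trying $2^k$ possibilities, we may assume that we know $J=\{i:|P_i\setminus A_i|\le\epsilon^2s\}$. Give color $i$ to $A_i$ for each $i\in J$.

Only $O(\mu/(\epsilon^3s^2))$ colors lie outside $J$, so by Lemma 1 only $O(\mu/(\epsilon^3s))$ vertices remain. By Lemma 1(c), $O(\epsilon\mu/s)$ of these have $|\bar N(v)|>\Delta$. Set them aside; coloring them greedily at the end costs $O(\epsilon\mu)$. Let $Y$ consist of the other remaining vertices, and put $Y_c=P_c\cap Y$. A vertex of $Y_c$ has fewer than $2s$ neighbors in $P_c$, so $|Y_c|\le3\Delta$. Also,
$$\eta\Delta|Y|=O(\epsilon\mu).\tag{2}$$

The *reference extension* gives color $c$ to $Y_c$. It differs from $P$ on $O(\mu/s)$ vertices. Each of these lies in some $A_i$ with $i\in J$, and has at most $\epsilon s+\epsilon^2s$ neighbors in $A_i\cup Y_i$. Thus the reference extension costs at most $\gamma+O(\epsilon\mu)$.

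*Dividing classes into pieces.* This step belongs to the analysis only. For $c\notin J$, start with the single part $Y_c$. Whenever some part splits into sets $S,S'$ with fewer than $\eta|S||S'|$ nonadjacent pairs between them, split it. From each final part of size $u\ge g$, select $g\lfloor u/g\rfloor$ vertices, and call this set a *piece*.

Among the ordered pairs $(v,w)$ in $Y_c$ with $w\in\bar N(v)$, at most $\eta|Y_c|^2+2g|Y_c|$ fail to lie in a single piece. By (2),
$$\Gamma:=\sum_{c\notin J}|Y_c|^2-\sum_{\text{pieces }U}\ \sum_{v\in U}h(v,U)\ \le\ 2\sum_{c\notin J}e(Y_c)+O(\epsilon\mu).\tag{3}$$

*Locating a piece from one vertex.* For $v\in Y$, start with $R=\bar N(v)\cap Y$. In each round, add to $R$ all $w\in Y$ with $h(w,R)\ge\eta^2g/2$. Let $R(v)$ be the result of $\lceil(2/\eta)\ln(2/\eta)\rceil+1$ rounds. A round multiplies $|R|$ by at most $1+2\Delta/(\eta^2g)$, so $|R(v)|=O_\epsilon(s)$.

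We claim that if $v$ lies in a final part $S$ of size $u\ge g$, then $S\subseteq R(v)$. Every $w\in S$ has $h(w,S)\ge1+\eta(u-1)\ge\eta u$. In particular, $|R\cap S|\ge\eta u$ from the start. The average of $h(w,R\cap S)$ over $w\in S\setminus R$ is at least $\eta|R\cap S|$. Hence each round adds at least an $\eta/2$ fraction of $S\setminus R$. Once $|S\setminus R|\le\eta u/2$, the next round adds all of it. This proves the claim.

*Sampling.* For each $c\notin J$, guess the sizes of the pieces of $Y_c$, and the number $\sigma_c$ obtained by rounding $|Y_c|$ up to a multiple of $g$. There are $O_\epsilon(1)$ possibilities per color. For each piece of $Y_c$, give color $c$ a *slot* labeled with the size of that piece. For each slot, choose a uniform *seed* $v\in Y$, and then $r=\eta^{-2}$ independent uniform samples from $R(v)$.

The trial *succeeds* if the seeds lie in distinct pieces of the labeled sizes, and every sample lies in the piece of its seed. We allow a piece to occupy a slot of another color; this avoids a factor $k^{\Theta(k)}$ in the running time.

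If $j$ slots have a given size, their seeds succeed with probability at least $j!(g/n)^j\ge e^{-n/g}=2^{-O_\epsilon(k)}$. There are $O_\epsilon(1)$ sizes. Each of the $O_\epsilon(k)$ samples then succeeds with probability $\Omega_\epsilon(1)$. So the trial succeeds with probability $2^{-O_\epsilon(k)}$.

Condition on success and on the seeds. The samples are now independent and uniform in their pieces. Move each piece to the color of its slot, obtaining sets $Y'_c$ with $|Y'_c|=|Y_c|$. Let $\phi$ be this extension. No fixed vertex has a color outside $J$, so $\phi$ has the same value of $\lambda$ as the reference extension.

*Rounding.* Let $\hat h(v,U)$ be $|U|$ times the fraction of the samples of $U$ that lie in $\bar N(v)$. Apply Lemma 4 with full lists and
$$W(v,c)=\epsilon^2s\quad(c\in J),\qquad W(v,c)=\sigma_c-\sum_{U\subseteq Y'_c}\hat h(v,U)\quad(c\notin J),$$
where $U$ ranges over pieces. The algorithm can compute these numbers from its slots and samples. Put
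$$\xi(v)=\max_{c\notin J}\Big|\sum_{U\subseteq Y'_c}\big(\hat h(v,U)-h(v,U)\big)\Big|,$$
with $\xi(v)=0$ if $J=[k]$. The estimates are independent and unbiased, so
$$E[\xi(v)^2]\le\sum_U|U|\,h(v,U)/r\le3\eta^2\Delta^2.$$
By (2) and Markov's inequality, $\sum_v\xi(v)=O(\epsilon\mu)$ with probability at least $1/2$.

For every color $c$ we have $\deg(v,Y'_c)-W(v,c)\le\xi(v)$. Moreover,
$$\sum_{v\in Y}W(v,\phi(v))\le\epsilon^2s\sum_{i\in J}|Y_i|+\Gamma+g|Y|+\sum_v\xi(v).$$
By (1)–(3), Lemma 4 returns an extension whose cost exceeds that of the reference extension by $O(\epsilon\mu)$. Repeat the trial $2^{O_\epsilon(k)}$ times for each guess, and keep the best coloring. □

## 4 Approximating Min *k*-Partition outside the Window

**Theorem 3** *If $k=o(n/\log n)$ and $b=\omega(\log n)$, a randomized polynomial time algorithm achieves the ratio $O(\min\{d,\,b^2/\log n\})$.*

The difficult inputs are those with a very small optimum, and the next lemma handles them.

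**Lemma 5** *Let $T\ge1$ be an integer with $T\le b\le sT$, and suppose that $\gamma\le\min\{T,s/16\}$. A randomized algorithm finds a coloring of cost $O(b^2/T+\gamma b)$ in time $2^{O(T)}n^{O(1)}$.*

**Proof of Theorem 3** The coloring $Q$ has ratio $O(d)$. Put $T=\lceil\log n\rceil$, so that $T\le\min\{b,s/16\}$ for large $n$. It remains to achieve the ratio $O(b^2/T)$. If $b>sT$, then $d\le2b^2/T$, and $Q$ suffices. If $\gamma>T$, Corollary 1 suffices. Otherwise Lemma 5 applies, and it suffices because $b\le b^2/T$. We return the best coloring found. □

**Proof of Lemma 5** Put $\theta=b/T$. Then $1\le\theta\le s$ and $\mu=O(bs)$. Let $Z$ be the set of endpoints of the monochromatic edges of $P$. We have $|Z|\le2\gamma$, and
$$P(v)\subseteq\bar N(v)\quad\text{for all }v\notin Z.\tag{4}$$
We describe a polynomial time trial that succeeds with probability $2^{-O(T)}$; repeating it proves the lemma. Each stage is analyzed conditionally on the success of the earlier ones. A trial that meets an impossible instruction is abandoned.

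*Stage 1: Naming most colors.* Pick a uniform vertex from each regular class of $Q$. Discard every picked vertex that is nonadjacent to another picked vertex. Let $v_1,\dots,v_{k-q}$ be those that remain.

A vertex is picked with probability at most $2/s$, and a pair with probability at most $4/s^2$. Hence $Z$ is hit with probability at most $1/4$. By Lemma 1, $E[q]=O(b/s)$ and $E[\sum_i\mathrm{err}_P(v_i)]=O(b)$. With probability at least $1/2$, the set $Z$ is avoided and both quantities are at most eight times their expectations.

The $v_i$ are then pairwise adjacent and outside $Z$, so they lie in distinct classes of $P$. Rename the colors of $P$ so that $v_i\in P_i$. Call these $k-q$ colors *old* and the other $q$ *new*. For each old color, the *container* $C_i=\bar N(v_i)$ contains $P_i$, by (4). Using Lemma 1(b), we obtain an absolute constant $K$ such that:

- the *excess* $\Phi=\sum_{i\text{ old}}|C_i\setminus P_i|$ is at most $Kb$, and
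- at most $Kb$ vertices lie in $Z$ or in new classes.

*Stage 2: Coloring all but $O(b)$ vertices.* Let $L(v)=\{i:v\in C_i\}$ for the current containers. Let $Y$ be the set of uncolored vertices, initially $V$. Repeat the following steps.

1. While some $v\in Y$ and $i\in L(v)$ satisfy $\deg(v,C_i)\le\theta|L(v)|$, give $v$ the color $i$. This leaves the containers unchanged.
2. If $|Y|\le2Kb$, stop.
3. Choose $v\in Y$ and then $i\in L(v)$ uniformly, and replace $C_i$ by $C_i\cap\bar N(v)$.

The vertex chosen in step 3 is colored in the next execution of step 1, so step 3 occurs at most $n$ times. Call a choice *correct* if $v\in P_i\setminus Z$. By (4), a correct choice preserves $P_i\subseteq C_i$. It also lowers $\Phi$ by more than $\theta|L(v)|$, because $v$ survived step 1.

We claim that, from a state with excess $\Phi$, all remaining choices are correct with probability at least $2^{-\Phi/\theta}$. This is clear if no choice remains. Otherwise, at least half of $Y$ lies outside $Z$ and in old classes. By induction on $\Phi$, the probability is at least
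$$\frac12\,\min_{\ell\in\{1,2,\dots\}}\frac1\ell\,2^{-(\Phi-\theta\ell)/\theta}= 2^{-\Phi/\theta}.$$
Thus all choices are correct with probability at least $2^{-KT}$.

In that event, consider the completion that colors $Y$ according to $P$. Call a vertex *misplaced* if its color differs from its color in $P$. Apart from at most $\gamma$ edges, every monochromatic edge has a misplaced endpoint. Charge the edge to its earliest colored misplaced endpoint $u$, whose color is, say, $i$. The other endpoint either belongs to $P_i$ or received color $i$ later in step 1. In both cases it was in $C_i$ when $u$ was colored.

So $u$ is charged at most $\theta$ times the length of its initial list. That list has at least one entry counted by the initial excess, and at most one other entry. Therefore
$$\text{completing according to }P\text{ costs at most }\gamma+2K\theta b.\tag{5}$$

*Stage 3: Pruning the lists.* Put $Y_c=(P_c\cap Y)\setminus Z$. We construct lists $L'(v)$ for $v\in Y$ that contain the color of $v$ in $P$ and satisfy
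$$\sum_{v\in Y}\max_{c\in L'(v)}\deg(v,Y_c)=O(\theta b).\tag{6}$$

We begin with the old colors. The lists at the end of Stage 2 satisfy $\sum_{v\in Y}|L(v)|\le|Y|+\Phi=O(b)$. Form a set $S$ by taking each vertex of $Y$ independently with probability $1/\theta$. For each $u\in S$, guess uniformly an element of $L(u)\cup\{\text{skip}\}$. The right guess is $i$ if $u\in Y_i$ for an old color $i$, and is "skip" otherwise. Put an old color $i$ in $L'(v)$ if $i\in L(v)$ and no neighbor of $v$ received the guess $i$.

With the right guesses, no vertex loses its true color. A pair $(v,i)$ with $\deg(v,Y_i)=x$ survives with probability $(1-1/\theta)^x$, and $x(1-1/\theta)^x\le\theta$. By Markov's inequality, with probability at least $1/2$ the set $S$ has two properties: under the right guesses the old colors contribute $O(\theta b)$ to (6), and $\sum_{u\in S}|L(u)|=O(T)$. Given such an $S$, all guesses are right with probability $\prod_{u\in S}(|L(u)|+1)^{-1}\ge2^{-O(T)}$.

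Next, call a new color $c$ *large* if $|Y_c|>\theta$. Guess the number $j$ of large colors uniformly from $\{0,\dots,q\}$; note that $q=O(b/s)=O(T)$. For each of $j$ new colors, do the following.

1. Choose a uniform seed $u\in Y$.
2. Choose an integer $r\ge1$ with probability $2^{-r}$.
3. Draw $r$ independent uniform samples from $\bar N(u)$.
4. Put the color in $L'(v)$ for every $v\in Y$ adjacent to none of the samples.

Put the other $q-j$ new colors in every list.

For a large color $c$, let $D_c\ge|Y_c|$ be the average of $|\bar N(u)|$ over $Y_c$, and put $r_c=\lceil\sqrt{s|Y_c|}/\theta\rceil\le2\sqrt{s|Y_c|}/\theta$. By Lemma 1(c),
$$\sum_{c\text{ large}}|Y_c|D_c=O(bs).\tag{7}$$
Call the outcome *good* if $j$ is right and each large $Y_c$ contains a seed $u$ with $|\bar N(u)|\le2D_c$, for which $r=r_c$ and all samples lie in $Y_c$.

At least half of each large $Y_c$ is eligible as a seed. The seeds are therefore as required with probability at least
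$$j!\,\big(\theta/(2|Y|)\big)^j\ge e^{-2|Y|/\theta}=2^{-O(T)}.$$
Given this, (4) shows that the other requirements hold with probability at least $\prod_c(|Y_c|/(4D_c))^{r_c}$. Since $\log(4x)=O(x^{1/4})$ for $x\ge1$,
$$\sum_c r_c\log\frac{4D_c}{|Y_c|}
=O\Big(\frac s\theta\sum_c\Big(\frac{|Y_c|D_c}{s^2}\Big)^{1/4}\Big)
=O\Big(\frac s\theta\sum_c\Big(1+\frac{|Y_c|D_c}{s^2}\Big)\Big)=O(T).$$
The last step uses (7) and $q=O(b/s)$. So the outcome is good with probability $2^{-O(T)}$.

Condition on a good outcome and on the seeds. No vertex has yet received a new color, so we may rename the new colors of $P$ to match the seeds. By (4), every list contains the true color. The new colors that are not large contribute at most $\theta|Y|$ to (6).

For a large color $c$, the samples are independent and uniform in $Y_c$. Fix $v\in Y$ and put $x=h(v,Y_c)/|Y_c|$. Using $(1-x)^2x^{r-1}\le4/r^2$, we obtain
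$$E\big[\deg(v,Y_c)^2\,\mathbf 1_{c\in L'(v)}\big]=|Y_c|^2(1-x)^2x^{r_c}\le\frac{4x|Y_c|^2}{r_c^2}\le\frac{4\theta^2}{s}\,h(v,Y_c).$$
By (7), these expectations sum to $O(\theta^2b)$ over all $v\in Y$ and large $c$. Markov's inequality and Cauchy–Schwarz now show that, with probability at least $1/2$, the large colors contribute $O(\sqrt{|Y|\theta^2b})=O(\theta b)$ to (6). This establishes (6).

*Stage 4: Rounding.* Apply Lemma 4 with the lists $L'$, with $W=0$, and with $\phi$ given by $P$. We have $\deg(v,P_c\cap Y)\le\deg(v,Y_c)+2\gamma$. By (5) and (6), the resulting coloring costs $O(\theta b+\gamma b)$. □

## 5 Hardness of Approximating Min *k*-Partition near the Turán Number

**Theorem 4** *Assume Hypothesis H, and let $3\le k=o(n/\log n)$.*

*(a) If $b=\omega(\log n)$ and $d=O(n^2/k)$, no randomized polynomial time algorithm has ratio $o(\min\{d,\,b^2/\log n\})$.*

*(b) There is a constant $\epsilon_0>0$ such that, if $k=\omega(\log n)$, no randomized polynomial time algorithm has ratio $1+\epsilon_0$, even for $d=0$.*

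One construction proves both parts.

**Lemma 6 (Embedding Lemma)** *For every $D\ge1$ there is $\kappa>0$ with the following property. Let $F$ have $N$ vertices and maximum degree at most $D$. Suppose that $N/\kappa\le B\le n/4$, that $s\ge1/\kappa$, and that $k=k_1+k_2$ with $k_2\ge0$ and $k_1\ge\max\{3,k/2\}$. In time $n^{O(1)}$ one can construct an $n$-vertex graph $G$ and an integer $\alpha\in[s/2,s]$ such that:*

*(i) If $F$ is 3-colorable, then $\gamma(G,k)\le k_2\binom\alpha2$.*

*(ii) In all cases, $\gamma(G,k)\ge k_2\binom\alpha2+\kappa\,\frac{\gamma(F,3)}N\min\{Bs,\,B^2/N\}$.*

*(iii) $G$ has at most $k_1\binom{s+2}2+Bs/50$ nonadjacent pairs. If $k_2=0$, it has at least $t_k(n)-Bs$ edges.*

**Proof of Theorem 4** Suppose that such an algorithm exists. Given an instance $F$ of Hypothesis H, take $n=\lceil2^{\delta N/C}\rceil$. For a large constant $C$, constructing $G$ and running the algorithm take time $O(2^{\delta N})$. We have $N=\Theta(\log n)$, and we may assume that $N$ is large.

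For (a), use $k_2=0$ and $B=\min\{b,n/4\}=\Theta(b)$. By (iii), the deficit is at most $Bs\le d$. By (i) and (ii), the optimum is either $0$ or $\Omega(\min\{d,b^2/\log n\})$. The algorithm distinguishes the two cases, a contradiction.

For (b), use $k_2=\lfloor k/2\rfloor$ and $B=n/4$. By (iii), $G$ has at most $(1/4+1/200+o(1))ns$ nonadjacent pairs. The Turán graph has at least $n(s-1)/2$, so $|E|\ge t_k(n)$. Since $k=\omega(N)$, we have $B^2/N\ge Bs$. The two cases are therefore separated by $\kappa\beta ns/4$, while $k_2\binom\alpha2\le ns$. Take $\epsilon_0=\kappa\beta/8$. □

**Proof of Lemma 6** Put
$$q=\max\{1,\lfloor B/(4s)\rfloor\},\quad N'=N\lceil q/N\rceil,\quad M=2(D+1),\quad r=\Big\lfloor\frac{B}{200MN'}\Big\rfloor .$$
Then $3q\le k_1$, $\ \min\{B,4s\}\le B/q\le8s$, and $q\le N'\le2\max\{N,q\}$. For small $\kappa$ it follows that $r\ge1$ and
$$r^2N'=\Omega_D(B^2/N')=\Omega_D(\min\{Bs,B^2/N\}).\tag{8}$$

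We first build a list coloring instance $\Lambda$ that spreads $F$ over $3q$ colors. Let $F'$ consist of $N'/N$ disjoint copies of $F$. Choose $p:V(F')\to[q]$ with fibers as equal as possible, and give $v$ the list $\{(p(v),i):i\in[3]\}$. Keep each edge $uv$ with $p(u)=p(v)$. Replace every other edge $uv$ by three new vertices, each adjacent to $u$ and $v$, of which the $i$th has the list $\{(p(u),i),(p(v),i)\}$.

The instance $\Lambda$ has at most $MN'$ vertices, and each color occurs in at most $MN'/q$ lists. The three vertices replacing $uv$ can all be properly colored exactly when the colors of $u$ and $v$ have different second coordinates. Hence $\Lambda$ is list colorable if $F$ is 3-colorable.

Conversely, suppose that a proper partial list coloring of $\Lambda$ leaves $z$ vertices uncolored. Delete from $F'$ its uncolored vertices, and one endpoint of the corresponding edge for each uncolored new vertex. The rest is properly 3-colored by second coordinates. Therefore
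$$z\ge\frac{\gamma(F',3)}D=\frac{N'\gamma(F,3)}{DN}.\tag{9}$$

Now identify the $3q$ colors with elements of $[k_1]$. The graph $G$ has three kinds of vertices.

- Each vertex of $\Lambda$ becomes a *block* of $r$ vertices, which inherit its list. Let $f\le rMN'\le B/200$ be the number of block vertices, and put $\alpha=\lfloor(n-f)/k\rfloor$.
- There are $k_2\alpha$ *universal* vertices.
- The remaining vertices are divided as evenly as possible into *anchors* $A_1,\dots,A_{k_1}$. Their sizes lie between $\alpha$ and $\alpha+2$.

All pairs are adjacent except the following:

- two vertices of the same anchor;
- a block vertex and a vertex of an anchor named in its list;
- two block vertices whose lists intersect and whose originals in $\Lambda$ are equal or nonadjacent.

For small $\kappa$ we have $s\ge\alpha\ge\max\{s/2,8\}$. Each color occurs in the lists of at most $rMN'/q\le s/25\le\alpha/12$ block vertices, and in particular $r\le\alpha$. So a block vertex is nonadjacent to at most $\alpha/4$ block vertices, and to at most $4\alpha$ vertices in all. At most $4\alpha f\le Bs/50$ nonadjacent pairs therefore involve a block vertex, and all others lie within anchors. When $k_2=0$, the anchors form a balanced $k$-partition of fewer than $n$ vertices. This proves (iii).

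For (i), take a proper list coloring of $\Lambda$, and put each block in a class with the anchor of its color. Divide the universal vertices equally among the other $k_2$ classes.

For (ii), note that each block and each anchor is an independent set of vertices with identical neighborhoods. As in [KKLP97, Lemma 8], moving such a set to the color of its cheapest member does not increase the cost. So take an optimal coloring in which all these sets are monochromatic. Suppose that the anchors occupy $k_1-j$ classes, leaving $k_2+j$ classes without an anchor.

Every integer $x$ satisfies $\binom x2\ge(\alpha-1)x-\binom\alpha2$, because $(x-\alpha)(x-\alpha+1)\ge0$. Hence an anchor-free class with $w$ universal vertices and $y$ block vertices costs at least
$$\binom{w+y}2-\frac{y\alpha}8\ \ge\ (\alpha-1)w-\binom\alpha2+\frac{y\alpha}2 .$$
In the other classes, edges between anchors cost at least $j\alpha^2$ in total, and each universal vertex has at least $\alpha$ edges to anchors. These contributions sum to at least
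$$k_2\binom\alpha2+\frac{j\alpha^2}2+\frac{r\alpha}2\cdot(\text{number of blocks in anchor-free classes}).\tag{10}$$

Call a block *spoiled* if its class has one of the following properties.

1. It has no anchor. The block contributes $r\alpha/2$ to (10).
2. It has an anchor outside the block's list. The block has at least $r\alpha$ edges to this anchor, none counted in (10).
3. It has an anchor, and also a block adjacent to this one in $\Lambda$. The edges between such blocks number at least $r^2/2$ per block, and are not counted in (10).
4. It has at least two anchors, all in the block's list. At most $2j$ anchors share a class with another anchor, so there are at most $j\alpha/(6r)$ such blocks. The term $j\alpha^2/2$ pays at least $r^2/2$ for each.

Thus the cost exceeds $k_2\binom\alpha2$ by at least $r^2/2$ per spoiled block. Every unspoiled block shares its class with exactly one anchor, which is in its list. These anchors define a proper partial list coloring of $\Lambda$. Inequality (9) now bounds the number of spoiled blocks from below, and (8) gives (ii). □

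**Remark 1** *Locating the window needs no gap hypothesis. Randomized ETH implies that 3-colorability of bounded-degree graphs requires time $2^{\Omega(N)}$. Using only $\gamma(F,3)\ge1$ in Lemma 6, the proof of Theorem 4(a) then excludes every constant ratio in the same range of $k$ and $d$.*
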